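# Sharp Bandwidth Conditions for Quantile Confidence Intervals When Applying Variance-Reduction Techniques

Claude

*Autonomous unpublished manuscript*

A confidence interval for a simulated quantile can be built from a finite difference of the inverse of the estimated distribution function. For variance-reduction techniques (VRTs), Chu and Nakayama proved such intervals valid when the bandwidth $h_n\to0$ shrinks no faster than $n^{-1/2}$. We remove this restriction. Under their assumptions, and a further one that we verify for each method considered, we give a necessary and sufficient condition for consistency of the finite differences at all constant multiples of any bandwidth with $nh_n\to\infty$.

Suppose that the asymptotic variance is finite and positive and that the density is positive and continuous near the quantile. For antithetic variates, a square-integrable control variate, and Latin hypercube sampling, this consistency then holds exactly when $nh_n\to\infty$. For importance and stratified sampling with a likelihood ratio having $r\ge2$ moments, the interval is valid when $1/h_n=O(n^{(2r-3)/(2r-2)})$. For every other bandwidth its coverage can tend to zero along a subsequence.

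We also treat unbiased monotone estimators averaged over independent replications or a stationary Harris ergodic Markov chain. At almost every quantile level with positive density, a nondegenerate root-$n$ central limit theorem for the distribution estimator suffices for validity whenever $nh_n\to\infty$.

Additional Key Words and Phrases: Bahadur–Ghosh representation, bandwidth, importance sampling, quantile, sparsity function, variance reduction

## 1. INTRODUCTION

Let $X$ be a simulation output with cumulative distribution function (CDF) $F$ and density $f$. Its $p$-quantile $\xi_p=F^{-1}(p)$ is usually estimated by inverting an estimator $\tilde F_n$ of $F$, often obtained with a variance-reduction technique (VRT). The standard error contains the unknown factor $1/f(\xi_p)$. This factor is the derivative of $F^{-1}$ at $p$, so it can be estimated by a finite difference of $\tilde F_n^{-1}$ with a bandwidth $h_n\to0$.

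For crude Monte Carlo (CMC) with a smooth density, the finite difference is consistent whenever $nh_n\to\infty$ [Bloch and Gastwirth 1968]. That argument uses uniform order statistics, which are unavailable for VRTs. Chu and Nakayama [2012] instead subtract two Bahadur representations of the type in Ghosh [1971]. Their Theorem 3.3 gives valid intervals for a general class of VRTs, provided that $1/h_n=O(\sqrt n)$. They point out in their Section 8.3 that this limits the bandwidths available when $p$ is near one.

Nakayama [2011] and Dong and Nakayama [2017] extend the representation to Latin hypercube sampling. Sun and Hong [2010] bound its remainder for importance sampling with a locally bounded likelihood ratio. Nakayama [2014] avoids the finite difference by sectioning. Better remainder bounds alone cannot recover the CMC range of bandwidths, since even for CMC the remainder has order $n^{-3/4}$ [Kiefer 1967]. We know of no earlier characterization of the bandwidths that work with VRTs.

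The difficulty is that a finite difference with $h_n=o(n^{-1/2})$ examines a tiny interval whose location is determined by the same data. We show that this location may be replaced by an independent random point. This yields necessary and sufficient conditions, which we make explicit for the standard VRTs. In particular, under the hypotheses of Chu and Nakayama's Theorem 4.1(iv), which include $2+\epsilon$ moments for the likelihood ratio, their range $1/h_n=O(n^{1/2})$ extends to
$$1/h_n=O\big(n^{(1+2\epsilon)/(2+2\epsilon)}\big),$$
and no further.

Our proof extracts fair coins from the sample, as in Bernoulli decompositions [McDonald 1979], and counts along a chain of coin configurations, as in Erdős [1945]. The new step is to compare, in both directions, the number of quantile estimates along the chain that fall in a cell with the estimated mass of that cell.

Section 2 reviews the confidence interval, and Section 3 states the general results. Sections 4–6 apply them to particular simulation methods. Section 7 gives the sharp range of bandwidths under a moment condition, and Section 8 concludes. All proofs are in the appendices.

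## 2. REVIEW OF FINITE-DIFFERENCE CONFIDENCE INTERVALS

Fix $0<p<1$ and write $\xi=\xi_p$. **Throughout, $F$ is differentiable at $\xi$, with $f=F'(\xi)\in(0,\infty)$.** For a function $H$, put $H^{-1}(q)=\inf\{x:H(x)\ge q\}$, and write $H(I)=H(y)-H(x)$ for $I=(x,y]$. Let $W(t)=(\xi-t,\xi+t]$.

Let $\tilde F_n$ be a right-continuous estimator of $F$. Set $Q_n=\tilde F_n^{-1}$ and $\tilde\xi_n=Q_n(p)$. A *bandwidth* is a deterministic positive sequence $h_n\to0$. We call it *admissible* if
$$\frac{Q_n(p+ch_n)-Q_n(p)}{ch_n}\xrightarrow{P}\frac1f\qquad\text{for every }c\ne0.\tag{1}$$
Admissibility gives consistency of forward, backward and central differences, and of their fixed linear combinations with weights summing to one. Let $\tilde\phi_n$ be any of these estimators.

Chu and Nakayama [2012] work under the following assumptions.

ASSUMPTION A1. *With probability tending to one, $\tilde F_n$ is nondecreasing.*

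ASSUMPTION A2. *For every $a_n=O(n^{-1/2})$,*
$$\tilde F_n(\xi+a_n)-\tilde F_n(\xi)=F(\xi+a_n)-F(\xi)+o_P(n^{-1/2}).$$

ASSUMPTION A3. *$\sqrt n(\tilde F_n(\xi)-p)$ converges in law to $N(0,\psi^2)$, where $0<\psi<\infty$.*

From these they obtain the Bahadur–Ghosh representation
$$Q_n(p_n)=\xi+\frac{p_n-\tilde F_n(\xi)}{f}+o_P(n^{-1/2})\qquad\text{for all }p_n=p+O(n^{-1/2}).\tag{2}$$
With $\Phi$ the standard normal CDF and $\tilde\psi_n$ an estimator of $\psi$, their interval is
$$\tilde\xi_n\pm\Phi^{-1}(1-\alpha/2)\,\tilde\psi_n\tilde\phi_n/\sqrt n.\tag{3}$$
We call it *valid* if its coverage tends to $1-\alpha$.

Given a consistent $\tilde\psi_n$, their Theorem 3.3 proves validity for $h_n=c/\sqrt n$. It also allows $1/h_n=O(\sqrt n)$ if the density is continuous near $\xi$ and A2 holds for all $a_n\to0$.

## 3. ADMISSIBLE BANDWIDTHS WHEN APPLYING VRTS

Put $w_n=\max(h_n,n^{-1/2})$, and let $U$ be standard normal and independent of the simulation. Our criterion for admissibility is
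$$\frac{\tilde F_n(\xi+w_nU+ch_n)-\tilde F_n(\xi+w_nU)}{ch_n}\xrightarrow{P}f\qquad\text{for every }c\ne0.\tag{4}$$
This is a law of large numbers on an interval chosen independently of the data. It is equivalent to require it with $U$ uniform on $[-M,M]$, for every $M>0$. By translation, it then suffices to consider $c>0$.

We first treat $h_n=n^{-1/2}$. The next result is a form of the inversion lemma of Vervaat [1972]. It supplies the converse to Theorem 3.1(i) of Chu and Nakayama.

THEOREM 3.1. *Under A1 and A3, the following are equivalent: Assumption A2; representation (2); admissibility of $n^{-1/2}$; and condition (4) for $h_n=n^{-1/2}$.*

For smaller bandwidths, we need randomness that moves the estimated CDF vertically while nearly preserving its shape around $\xi$.

ASSUMPTION A4. *The estimator $\tilde F_n$ has the law of $F_n^{(N_n)}$. Here the $F_n^{(j)}$, $j\in\mathbb Z$, are right-continuous random functions measurable with respect to a $\sigma$-field $\mathcal G_n$, and $N_n=O_P(\sqrt n)$ is integer valued.*

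*There is $a>0$ with the following property. For all $K,M>0$, there are $b>0$ and nonnegative variables $\varepsilon_n=o_P(1)$, $B_n=O_P(1)$ such that, with probability tending to one:*

*(a) $b\le\sqrt n\,P(N_n=j\mid\mathcal G_n)\le1/b$;*

*(b) $F_n^{(j)}$ is nondecreasing and $a\le n[F_n^{(j+1)}(x)-F_n^{(j)}(x)]\le1/a$;*

*(c) $|F_n^{(j)}(I)-F_n^{(0)}(I)|\le\varepsilon_nF_n^{(0)}(I)+B_n/n$.*

*These hold simultaneously for $|j|\le K\sqrt n$, $|x-\xi|\le M/\sqrt n$ and intervals $I=(y,z]\subset W(M/\sqrt n)$.*

For every method in Sections 4–6, we prove that A4 follows from the nondegeneracy already required by A3. It therefore places no further restriction on those methods.

THEOREM 3.2. *Suppose A1–A3 hold. Let $h_n$ be a bandwidth such that either $1/h_n=O(\sqrt n)$, or $nh_n\to\infty$ and A4 holds. Then:*

*(i) $h_n$ is admissible if and only if (4) holds.*

*(ii) If (4) holds and $\tilde\psi_n\xrightarrow{P}\psi$, then (3) is valid.*

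Suppose A2 holds for all $a_n\to0$ and $1/h_n=O(\sqrt n)$. Then differentiability at $\xi$ gives (4). Thus Theorem 3.2 contains Theorem 3.3 of Chu and Nakayama and removes its continuity assumption.

The deterministic counterpart of (4) is
$$\int_{|x-\xi|\le Mw_n}|F(x+ch_n)-F(x)-cfh_n|\,dx=o(w_nh_n)\qquad\text{for all }c,M>0.\tag{5}$$
It is automatic when $1/h_n=O(\sqrt n)$. It holds for every bandwidth when $F$ is continuously differentiable near $\xi$.

## 4. IMPORTANCE SAMPLING AND STRATIFIED SAMPLING

Let $G$ be a nondecreasing, right-continuous random function, with $G(x)$ integrable and $EG(x)=F(x)$ for all $x$. Given independent copies $G_i$, set
$$\tilde F_n(x)=\frac1n\sum_{i=1}^nG_i(x).\tag{6}$$
Importance sampling (IS) with likelihood ratio $L$ has $G(x)=L1\{X\le x\}$, or $G(x)=1-L1\{X>x\}$ in its upper-tail form.

Stratified sampling with finitely many strata and fixed rational allocations, with or without IS, also has this form. One replicate consists of a fixed number of draws from each stratum. Conditional Monte Carlo is another example.

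Put $\Delta(t)=G(\xi+t)-G(\xi-t)$ and $D_n(x)=G(x+ch_n)-G(x)$.

THEOREM 4.1. *Suppose $0<\psi^2=\operatorname{Var}G(\xi)<\infty$. Then A1, A3 and A4 hold, and:*

*(i) A2, or equivalently (2), holds if and only if*
$$E[\Delta(t);\Delta(t)>\varepsilon/t]=o(t)\quad\text{as }t\downarrow0,\qquad\text{for every }\varepsilon>0.\tag{7}$$

*(ii) Under (7), a bandwidth with $nh_n\to\infty$ is admissible if and only if (5) holds and*
$$\int_{|x-\xi|\le Mw_n}E[D_n(x);D_n(x)>\varepsilon nh_n]\,dx=o(w_nh_n)\qquad\text{for all }c,M,\varepsilon>0.\tag{8}$$

*(iii) Under (7), the sample variance of $G_1(\tilde\xi_n),\dots,G_n(\tilde\xi_n)$ is consistent for $\psi^2$. With this estimator, (3) is valid for every admissible bandwidth.*

For IS, let $P$ be the original measure and $E_*$ the expectation under the sampling measure.

COROLLARY 4.2. *Let $G(x)=L1\{X\le x\}$ and $E_*[L^2;X\le\xi]<\infty$. Then (2) holds if and only if $P(L>\varepsilon/t\mid X\in W(t))\to0$ as $t\downarrow0$, for every $\varepsilon>0$. In that case, a bandwidth with $nh_n\to\infty$ is admissible if and only if (5) holds and*
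$$P\big(L>\varepsilon nh_n\mid X\in W(Mw_n)\big)\to0\qquad\text{for all }M,\varepsilon>0.\tag{9}$$
*The same holds for the upper-tail form if instead $E_*[L^2;X>\xi]<\infty$.*

Thus $nh_n$ must dominate the typical likelihood ratio near the quantile. Beh et al. [2026], following Chatterjee and Diaconis [2018], give the analogous criterion for estimating the probability of a prescribed rare event. In Corollary 4.2 the event is selected by the data.

## 5. ANTITHETIC VARIATES, CONTROL VARIATES AND LATIN HYPERCUBE SAMPLING

With antithetic variates (AV), the estimator is (6) with $G(x)=(1\{X\le x\}+1\{X'\le x\})/2$, where $X$ and $X'$ both have CDF $F$.

With a control variate (CV), we observe independent copies $(X_i,C_i)$ of $(X,C)$, where $\nu=EC$ is known and $0<\operatorname{Var}C<\infty$. The regression estimator is
$$\tilde F_n(x)=\frac1n\sum_i\omega_i1\{X_i\le x\},\qquad \omega_i=1+\frac{(\bar C_n-C_i)(\bar C_n-\nu)}{n^{-1}\sum_k(C_k-\bar C_n)^2}.$$

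With Latin hypercube sampling (LHS), the output is a measurable function $g$ of $d$ independent uniform variables, with $d$ fixed. The estimator is the empirical CDF of $g$ on a single Latin hypercube of size $n$.

All three estimators are asymptotically normal at $\xi$. For AV and CV, see Chu and Nakayama [2012, Theorems 5.1 and 6.1]. For LHS, $\psi^2$ is the squared $L^2$ distance of $1\{g\le\xi\}$ from the additive functions [Owen 1992].

THEOREM 5.1. *For AV, CV or LHS, suppose $\psi>0$. Then A1–A4 hold, and a bandwidth is admissible if and only if $nh_n\to\infty$ and (5) holds. In particular, if $F$ is continuously differentiable near $\xi$, admissibility is equivalent to $nh_n\to\infty$.*

For AV and CV, Chu and Nakayama provide consistent estimators of $\psi$ for use in (3). For a single Latin hypercube, we do not address the estimation of $\psi$.

## 6. MARKOV CHAIN SAMPLING

Conditions (5), (7) and (8) concern a specified level $p$. At almost every level they are automatic, and the corresponding conclusions survive dependence.

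Let $(Z_i)$ be a stationary Markov chain on a Polish space, with transition kernel $\mathsf P$ and marginal law $\pi$. Assume that
$$\beta_k=\int\sup_A|\mathsf P^k(z,A)-\pi(A)|\,\pi(dz)\to0.$$
This includes independent sampling and every aperiodic positive Harris chain.

In (6), take $G_i(x)=G(Z_i;x)$. Here $G$ is jointly measurable, nondecreasing and right-continuous in $x$, and $\pi$-integrable with mean $F(x)$.

Choose integers $\ell_n\to\infty$ with $\ell_n=o(n)$, and form $\lfloor n/\ell_n\rfloor$ consecutive batches of length $\ell_n$. Following the subsampling idea of Politis and Romano [1994], define
$$Y_j(x)=\ell_n^{-1/2}\sum_{i\in\text{batch }j}(G_i(x)-p),\qquad \tilde\psi_n=\frac{\operatorname{median}_j|Y_j(\tilde\xi_n)|}{\Phi^{-1}(3/4)}.\tag{10}$$

THEOREM 6.1. *There is a Lebesgue-null set $\mathcal N\subset(0,1)$, depending only on the chain and $G$, with the following property. Suppose $p\notin\mathcal N$, $0<F'(\xi_p)<\infty$, and A3 holds at $p$. Then A1, A2 and A4 hold, and every bandwidth with $nh_n\to\infty$ is admissible. For each such bandwidth, (3) is valid with the estimator (10).*

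No mixing rate or higher moment is assumed in addition to A3. For unweighted sample quantiles, Sharipov and Wendler [2013] assume summable strong mixing coefficients, and Doss et al. [2014] assume polynomial ergodicity of order greater than one. Their conditions yield the central limit theorem and need no exceptional null set. Theorem 6.1 takes A3 as given and covers weighted estimators and all bandwidths with $nh_n\to\infty$.

## 7. CHOOSING THE BANDWIDTH

Often only a moment bound for the likelihood ratio is known. For $r\ge2$, put
$$\theta_r=1-\frac1{2(r-1)}=\frac{2r-3}{2r-2}.$$

THEOREM 7.1. *Let $r\ge2$ and let $h_n$ be a bandwidth.*

*(i) In the setting of Theorem 4.1, suppose $F$ is continuously differentiable near $\xi$ and $E\Delta(\delta)^r<\infty$ for some $\delta>0$. Then (7) holds. If $1/h_n=O(n^{\theta_r})$, then $h_n$ is admissible and the interval of Theorem 4.1(iii) is valid.*

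*(ii) Suppose $1/h_n$ is not $O(n^{\theta_r})$. For every $p$, there is an IS scheme for $X$ uniform on $(0,1)$, with $E_*L^r<\infty$, such that along a subsequence*
$$P_*\{Q_n(p-h_n)=Q_n(p+h_n)\}\to1.$$
*Along that subsequence, the coverage of (3) with the central difference tends to zero.*

So the range $1/h_n=O(\sqrt n)$ needs only two moments, and it is exactly what two moments guarantee. Three moments permit $h_n=n^{-3/4}$. The hypotheses of Chu and Nakayama's Theorems 4.1(iv) and 4.2(iv), with $\psi>0$, imply those of part (i) for $r=2+\epsilon$. This gives the extension stated in Section 1.

## 8. CONCLUDING REMARKS

For the methods studied here, under (2) and $nh_n\to\infty$, admissibility is equivalent to a law of large numbers at an independently chosen location. For IS, the smallest usable bandwidth is governed by the likelihood ratios near the quantile and by the local regularity of $F$.

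The equivalences concern consistency in the sense of (1). Failure of coverage is established separately, in Theorem 7.1(ii). All results are for fixed $p$ and are of first order. We have not determined which admissible bandwidth minimizes coverage error, a question that Hall and Sheather [1988] answer for CMC.

## APPENDIX A. PROOFS FOR SECTION 3

Write $h=h_n$ and $w=w_n$. By A1, we may work on the event that $\tilde F_n$ is nondecreasing. For $R\ge1$, define
$$e_R(H,x)=\sup_{|t|\le R}\left|\frac{H(x+th)-H(x)}h-ft\right|,$$
with value $\infty$ if $x$ is infinite. The triangle inequality gives
$$e_R(H,y)\le2e_{R+s}(H,x)\qquad\text{if }|y-x|\le sh.\tag{11}$$

Suppose $H$ is nondecreasing, $\eta>0$, $e_R(H,x)\le\eta$ and $|q-H(x)|\le(fR-2\eta)h$. Evaluating $H$ at $x+(q-H(x)\pm2\eta h)/f$ shows that
$$\left|H^{-1}(q)-x-\frac{q-H(x)}f\right|\le\frac{2\eta h}f.\tag{12}$$

Monotone random functions that converge pointwise in probability to a continuous deterministic function converge locally uniformly in probability. Hence (4) is equivalent to
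$$e_R(\tilde F_n,\xi+wU)\xrightarrow{P}0\qquad\text{for all }R.\tag{13}$$

LEMMA A.1. *Under A1, $h$ is admissible if and only if $e_R(\tilde F_n,\tilde\xi_n)\xrightarrow{P}0$ for all $R$. If A3 holds and $1/h=O(\sqrt n)$, this is also equivalent to $e_R(\tilde F_n,\xi)\xrightarrow{P}0$ for all $R$, and to (4).*

PROOF. Suppose $h$ is admissible, and fix $t\in\mathbb R$ and $\eta>0$. With probability tending to one,
$$Q_n(p+(ft-\eta)h)\le\tilde\xi_n+th<Q_n(p+(ft+\eta)h).$$
Thus $(\tilde F_n(\tilde\xi_n+th)-p)/h\xrightarrow{P}ft$. Monotonicity gives $e_R(\tilde F_n,\tilde\xi_n)\xrightarrow{P}0$.

Conversely, $\tilde F_n(\tilde\xi_n-)\le p\le\tilde F_n(\tilde\xi_n)$, and the jump at $\tilde\xi_n$ is at most $he_R(\tilde F_n,\tilde\xi_n)$. Applying (12) with $x=\tilde\xi_n$ and $q=p+ch$ gives (1).

Under the additional assumptions, $\tilde F_n(\xi)-p=O_P(h)$. For large $c$, the points $Q_n(p-ch)$ and $Q_n(p+ch)$ therefore enclose $\xi$ with probability close to one. So admissibility implies $\tilde\xi_n-\xi=O_P(h)$. The condition at $\xi$ implies the same bound, by (12). The conditions at $\xi$ and $\tilde\xi_n$ are now equivalent by (11). Finally, $wU=O_P(h)$, so (11) also gives equivalence with (13). □

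PROOF OF THEOREM 3.1. Take $h=n^{-1/2}$. By differentiability and monotonicity, A2 is equivalent to $e_R(\tilde F_n,\xi)\xrightarrow{P}0$ for all $R$. Lemma A.1 makes this equivalent to admissibility and to (4). It implies (2) by (12) and A3. Subtracting two instances of (2) gives admissibility. □

PROOF OF THEOREM 3.2. Part (ii) follows from (i), (2) and Slutsky's theorem. Lemma A.1 proves (i) when $1/h=O(\sqrt n)$. Every subsequence has a further subsequence on which either this bound holds or $\sqrt n\,h\to0$. We may therefore assume A4, $\sqrt n\,h\to0$ and $nh\to\infty$.

Identify $\tilde F_n$ with $F_n^{(N_n)}$. Put $H=F_n^{(0)}$ and $x_j=(F_n^{(j)})^{-1}(p)$.

*Step 1: Localization.* Since $N_n=O_P(\sqrt n)$, A3 and A4(b) give $H(\xi)-p=O_P(n^{-1/2})$. Assumptions A2 and A4(c) give
$$\sup_{|j|\le K\sqrt n,\ |t|\le M}\left|\sqrt n\,[F_n^{(j)}(\xi+t/\sqrt n)-F_n^{(j)}(\xi)]-ft\right|\xrightarrow{P}0.\tag{14}$$
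Together with A4(b), these facts imply, for each $K$,
$$\max_{|j|\le K\sqrt n}|x_j-\xi|=O_P(n^{-1/2}).\tag{15}$$
For fixed $M$ and $k=\lfloor K\sqrt n\rfloor$, they also show that the lower limit of the probability of
$$F_n^{(-k)}(\xi+M/\sqrt n)<p\le F_n^{(k)}(\xi-M/\sqrt n)\tag{16}$$
tends to one as $K\to\infty$. Here we use that $a$ does not depend on $K$.

At any random point $x=\xi+O_P(n^{-1/2})$, A4(c) yields
$$|e_R(\tilde F_n,x)-e_R(H,x)|\le o_P(1)\,[fR+e_R(H,x)]+O_P(1/(nh)).$$
We may consequently replace the function $\tilde F_n$ by $H$ in (13) and in the first criterion of Lemma A.1. By A4(a) and $N_n=O_P(\sqrt n)$, admissibility is then equivalent to
$$\#\{|j|\le K\sqrt n:e_R(H,x_j)>\eta\}=o_P(\sqrt n)\qquad\text{for all }K,R,\eta.\tag{17}$$

*Step 2: Cells.* Partition the line into cells $(\xi+ih,\xi+(i+1)h]$. Let $\mathcal B=\mathcal B(R,\eta,M)$ consist of the cells inside $W(M/\sqrt n)$ that contain a point $x$ with $e_R(H,x)>\eta$. By (11), every point $y$ of such a cell has $e_{R+1}(H,y)>\eta/2$.

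Put $\nu_K(J)=\#\{|j|\le K\sqrt n:x_j\in J\}$. Consider the following statements, each asserted for all values of its parameters:
$$\text{(S1) }\ h|\mathcal B|=o_P(n^{-1/2}),\qquad \text{(S2) }\sum_{J\in\mathcal B}H(J)=o_P(n^{-1/2}),\qquad \text{(S3) }\sum_{J\in\mathcal B}\nu_K(J)=o_P(\sqrt n).$$
Condition (13) is equivalent to (S1). By (15), condition (17) is equivalent to (S3). It remains to link both with (S2).

*Step 3: Length and mass.* By (14), the sum of $H(J)-fh$ over all cells inside $W(M/\sqrt n)$ is $o_P(n^{-1/2})$. Each of these cells outside $\mathcal B$ has $|H(J)-fh|\le\eta h$. Therefore
$$\sqrt n\left|\sum_{J\in\mathcal B}H(J)-fh|\mathcal B|\right|\le2M\eta+o_P(1).$$
The family $\mathcal B$ grows as $\eta$ decreases. Applying the inequality with arbitrarily small $\eta'<\eta$ proves that (S1) and (S2) are equivalent.

*Step 4: Mass and counts.* For $J=(y,y+h]$, we have $x_j\in J$ exactly when
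$$p-F_n^{(j)}(J)\le F_n^{(j)}(y)<p.$$
With probability tending to one, A4(c) gives, for all cells and indices in question,
$$H(J)/2-B_n/n\le F_n^{(j)}(J)\le2H(J)+B_n/n.$$
The sequence $F_n^{(j)}(y)$ increases in steps of at least $a/n$. Hence
$$\nu_K(J)\le(2nH(J)+B_n)/a+1.$$

For a lower bound, let $m_J=\min_{|j|\le k}F_n^{(j)}(J)$. On the event (16), the same sequence starts below $p-m_J$ and ends at or above $p$. Its steps are at most $1/(an)$, so at least $anm_J-1$ terms lie in $[p-m_J,p)$. Each such term has $x_j\in J$. Thus
$$\nu_K(J)\ge a\big(nH(J)/2-B_n\big)-1.$$

There are $O(1/(h\sqrt n))=o(\sqrt n)$ cells. The terms not involving $H(J)$ in these two bounds therefore sum to $o_P(\sqrt n)$. The upper bound shows that (S2) implies (S3). The lower bound proves the converse, because (16) can be made arbitrarily likely by taking $K$ large. □

## APPENDIX B. OTHER PROOFS

### B.1. Condition (4) for Unbiased Estimators

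Fix $c,M>0$ and put $I_x=(x,x+ch]$. Unless limits are shown, integrals in $x$ are over $|x-\xi|\le Mw$. For any measure $\mu$, Tonelli's theorem gives
$$\int\mu(I_x)\,dx\le ch\,\mu\big(W((M+c)w)\big).\tag{18}$$
Differentiability at $\xi$ gives
$$\int F(I_x)\,dx=\int_0^{ch}[F(\xi+Mw+s)-F(\xi-Mw+s)]\,ds=(2Mcf+o(1))wh.\tag{19}$$

LEMMA B.1. *For a nondecreasing unbiased estimator, (4) holds if and only if (5) holds and*
$$\int E|\tilde F_n(I_x)-F(I_x)|\,dx=o(wh)\qquad\text{for all }c,M>0.\tag{20}$$

PROOF. Take $x$ uniform on the range of integration, independently of the data, and set $Y=\tilde F_n(I_x)/h\ge0$. By (19), $EY\to cf$. Since $|Y-cf|=2(cf-Y)_++Y-cf$, convergence of $Y$ to $cf$ in probability is equivalent to convergence in $L^1$. By Jensen's inequality and the triangle inequality, the latter is equivalent to (5) and (20). □

### B.2. Verification of Assumption A4

*A general construction.* Suppose that, given a $\sigma$-field $\mathcal H_n$, the data form independent blocks. Fix disjoint sets $\Omega_0,\Omega_1$ of block values and $0<\gamma<1/2$. Call a block eligible if its conditional law $\Pi$ gives probability at least $\gamma$ to each set. Assume that the number of eligible blocks, divided by $n$, converges in probability to a positive constant.

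For an eligible block, write
$$\Pi=\gamma\Pi(\cdot\mid\Omega_0)+\gamma\Pi(\cdot\mid\Omega_1)+(1-2\gamma)\Pi'.$$
Independently declare each eligible block a *switch* with probability $2\gamma$. For each switch, draw a low version from $\Pi(\cdot\mid\Omega_0)$ and a high version from $\Pi(\cdot\mid\Omega_1)$. Draw the other eligible blocks from $\Pi'$ and the ineligible blocks from $\Pi$. Put the $k_n$ switches in uniformly random order. Let $\mathcal G_n$ record $\mathcal H_n$ and all these choices.

Compute $F_n^{(j)}$ using the high versions of the first $\lfloor k_n/2\rfloor+j$ switches and the low versions of the rest, truncating this number to $[0,k_n]$. Given $\mathcal G_n$, let $N_n+\lfloor k_n/2\rfloor$ be binomial with parameters $k_n$ and $1/2$.

At $j=N_n$, the high switches form a uniformly random subset of the switches. Hence $F_n^{(N_n)}$ has the law of $\tilde F_n$. Since $k_n/n$ has a positive limit in probability, $N_n=O_P(\sqrt n)$, and Stirling's formula gives A4(a).

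*Independent replicates.* Take one replicate $\Gamma=G$ as a block. Its expected jump at $\xi$ is zero, so it is almost surely continuous there. Since $\Gamma(\xi)$ is nondegenerate, there are disjoint compact intervals $J_0<J_1$ and $\delta>0$ for which both events
$$\Omega_e=\{\Gamma(x)\in J_e\text{ for all }|x-\xi|\le\delta\},\qquad e=0,1,\tag{21}$$
have positive probability. This gives A4(b).

Let $V_n$ be the sum, over all switches, of the masses that the two versions assign to $W(M/\sqrt n)$. The mixture decomposition gives
$$EV_n\le2nF(W(M/\sqrt n))=O(\sqrt n).$$
Let $B_n$ be the part of this sum from positions within $K\sqrt n+1$ of $\lfloor k_n/2\rfloor$. Its mean over the random ordering is at most $(2K\sqrt n+3)V_n/k_n=O_P(1)$. Thus A4(c) holds with $\varepsilon_n=0$.

*Markov chains.* Put $S_k=\sum_{i=1}^kG_i(\xi)$. We claim that, for some $k$, the conditional law of $S_k$ given $(Z_0,Z_k)$ is nondegenerate with positive probability.

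Otherwise, every $S_k$ is almost surely a function of $(Z_0,Z_k)$. Delete its first and last $s=\lfloor k^{1/4}\rfloor$ terms to obtain $S_k'$. Integrability gives $S_k-S_k'=o_P(\sqrt k)$. The joint law of $(Z_0,Z_k)$ and $S_k'$ is within $O(\beta_s)$ of the product of its marginals in total variation. By A3, $(S_k-kp)/\sqrt k$ and $(S_k'-kp)/\sqrt k$ would converge jointly to independent nondegenerate normal variables whose difference is zero. This is impossible.

Fix $k$ as in the claim. Condition on $Z_0,Z_k,Z_{2k},\dots$ and on the final incomplete block. The complete blocks of length $k$ are then independent. Let $\Gamma$ be the sum of the $G_i$ in a block.

By continuity of $\Gamma$ at $\xi$ and countability, we can choose $J_0,J_1$ with rational endpoints, and rational $\delta,\gamma>0$, so that a block is eligible for (21) with positive probability. The sequence of endpoint pairs is ergodic, so the eligible blocks have positive limiting frequency. The preceding proof of A4(b) and A4(c) applies unchanged.

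*Control variates.* Let $\beta=\operatorname{Cov}(1\{X\le\xi\},C)/\operatorname{Var}C$. The variable $Y=1\{X\le\xi\}-\beta C$ has variance $\psi^2>0$, and $P(X=\xi)=0$. We can therefore choose events $\Omega_e$ of positive probability on which $C$ is bounded, $|X-\xi|>\delta$, and $Y\in J_e$. As before, $J_0<J_1$ are disjoint compact intervals. Use single observations as blocks.

The CV estimator is the function
$$\Lambda(v)=v_1-\frac{(v_2-v_1v_3)(v_3-\nu)}{v_4-v_3^2}$$
of the sample mean of $(1\{X\le x\},\,C1\{X\le x\},\,C,\,C^2)$. At the population mean for $x=\xi$, its gradient is $(1,0,-\beta,0)$.

The samples indexed by $|j|\le K\sqrt n$ differ from the actual sample in $O_P(\sqrt n)$ observations with bounded controls. Also, $E[1+|C|;|X-\xi|\le M/\sqrt n]\to0$. Their mean vectors therefore converge in probability to that population mean, uniformly in $j$ and in $|x-\xi|\le M/\sqrt n$. By the mean value theorem,
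$$n[F_n^{(j+1)}(x)-F_n^{(j)}(x)]=Y^{\rm high}-Y^{\rm low}+o_P(1)$$
uniformly, where the right side refers to the switch being changed. This proves A4(b).

In all these samples, $\max_i|C_i|=o_P(\sqrt n)$ and $\bar C_n-\nu=O_P(n^{-1/2})$, uniformly. Hence all weights $\omega_i$ tend uniformly to one in probability. The switches place no observations in $W(\delta)$, so A4(c) holds with $B_n=0$.

*Latin hypercubes.* Let $\chi=1\{g\le\xi\}$. For $u,v\in[0,1]^d$, let $u',v'$ result from exchanging their $k$th coordinates. For some $k$, we have $\chi(u)+\chi(v)\ne\chi(u')+\chi(v')$ on a set of positive measure. Otherwise, integration over $v$ would show that $\chi$ has no interaction involving any coordinate. It would then be additive, contrary to $\psi>0$.

Pair consecutive rows of the design. Call a pair a switch if the two sums differ and all four outputs are more than $\delta$ from $\xi$. For small $\delta$, this defines an exchange-invariant set of positive measure. Any four rows converge in total variation to independent uniform points. Chebyshev's inequality thus gives a positive limiting frequency of switches.

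Exchanges within any set of pairs preserve the law of the design. Given the design up to exchanges within switches, their orientations are therefore independent fair coins. Order the switches and define $F_n^{(j)}$ and $N_n$ as above. Near $\xi$, each step raises the estimator by $1/n$ or $2/n$ and leaves its increments unchanged. This proves A4. □

### B.3. Proofs of Theorem 4.1 and Corollary 4.2

Assumptions A1 and A3 are immediate, and A4 was proved above. We show that (4) is equivalent to (5) and (8).

Write $D_i=G_i(I_x)$, $D=D_1$ and $Y=(nh)^{-1}\sum_iD_i$. Truncating at $\varepsilon nh$ and bounding the variance of the truncated sum gives
$$E|Y-EY|\le2h^{-1}E[D;D>\varepsilon nh]+(\varepsilon EY)^{1/2}.$$
Integrate, use (19) and Cauchy–Schwarz, and let $\varepsilon\downarrow0$. This shows that (8) implies (20). By Lemma B.1, (5) and (8) imply (4).

Conversely, (4) implies (5) and $\int E|Y-cf|\,dx=o(w)$, by Lemma B.1. For independent symmetric variables $\zeta_i$, Lévy's inequality states that $P(\max_i|\zeta_i|>t)\le2P(|\sum_i\zeta_i|>t)$. With independent copies $D_i'$, it and Jensen's inequality give
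$$E\max_iD_i\le ED+E\max_i|D_i-D_i'|\le ED+4nh\,E|Y-cf|.$$
Consequently,
$$\frac{E[D;D>\varepsilon nh]}h\le E\big[Y;\max_iD_i>\varepsilon nh\big]\le E|Y-cf|+\frac{cf}\varepsilon\left(\frac{EY}n+4E|Y-cf|\right).$$
Integration proves (8).

Now take $h=n^{-1/2}$, so that (5) is automatic. Since $D\le\Delta((M+c)h)$, condition (7) implies (8). For $c=3$ and $x\in[\xi-2h,\xi-h]$, we have $D\ge\Delta(h)$. Thus (8) implies (7) along $t=n^{-1/2}$, and monotonicity of $\Delta$ extends this to all $t\downarrow0$. Theorems 3.1 and 3.2 now give (i) and (ii).

For (iii), put $\Delta_i=G_i(W(M/\sqrt n))$. On the event $|\tilde\xi_n-\xi|\le M/\sqrt n$,
$$\frac1n\sum_i[G_i(\tilde\xi_n)-G_i(\xi)]^2\le\frac{\max_i\Delta_i}{\sqrt n}\cdot\frac{\sum_i\Delta_i}{\sqrt n}.$$
The second factor has bounded mean. The first is $o_P(1)$, because (7) gives
$$nP(\Delta_1>\varepsilon\sqrt n)\le\varepsilon^{-1}\sqrt n\,E[\Delta_1;\Delta_1>\varepsilon\sqrt n]\to0.$$
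Since $\tilde\xi_n-\xi=O_P(n^{-1/2})$, the sample variances at $\tilde\xi_n$ and at $\xi$ have the same limit $\psi^2$.

For the corollary, $G(\xi)$ is nondegenerate because $0<p<1$. A change of measure turns the left side of (7) into $P(L>\varepsilon/t,\,X\in W(t))$. For $M>c$, it shows that the integral in (8) lies between the two quantities
$$ch\,P\big(L>\varepsilon nh,\ X\in W((M\mp c)w)\big).$$
The result follows from $P(X\in W(t))\sim2ft$. □

### B.4. Proof of Theorem 5.1

Assumption A3 was recalled in Section 5, and A4 was proved in Section B.2. Assumption A1 is clear for AV and LHS. For CV it follows from $\max_i|\omega_i-1|\xrightarrow{P}0$.

Suppose $nh\to\infty$. For AV and CMC, $G$ is bounded, so (8) holds and (4) is equivalent to (5). For CV, the uniform convergence of the weights makes (4) equivalent to its CMC version.

For LHS, the variance of the average of a square-integrable function is at most $n/(n-1)$ times its CMC variance [Owen 1997]. Hence
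$$E|\tilde F_n(I_x)-F(I_x)|\le\big(F(I_x)/(n-1)\big)^{1/2}.$$
By (19), this proves (20), so again (4) is equivalent to (5). In all three cases, Theorem 3.1 gives A2, and Theorem 3.2 gives the stated criterion.

It remains to prove that $nh\to\infty$ is necessary. With probability tending to one, each estimator is a step function with all jumps at least $1/(2n)$. Suppose $nh\le C$ along a subsequence, and take $c=1/(8C)$. Then at least one of $Q_n(p\pm ch)$ equals $Q_n(p)$, so (1) fails. □

### B.5. Proof of Theorem 6.1

Assumption A1 is immediate, and A4 was proved in Section B.2. Extend the stationary chain to negative times.

Fix an integer $m\ge1$, and put $T(z)=G(z;(-m,m])$. With $|\cdot|$ denoting the total variation measure, define
$$\pi_k=\int|\mathsf P^k(z,\cdot)-\pi|\,\pi(dz).$$
Then $\pi_k\le2\pi$, and its total mass is $2\beta_k$. On $(-m,m]$, define the measure
$$\rho_k(I)=\int G(z;I)\,\big[2\cdot1\{T(z)>k\}\,\pi(dz)+\pi_k(dz)\big].$$
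Its total mass tends to zero, because $T$ is $\pi$-integrable.

For an interval $I\subset(-m,m]$, we claim that
$$E|\tilde F_n(I)-F(I)|\le\rho_k(I)+\big(2k^2F(I)/n\big)^{1/2}.\tag{22}$$
Put $D_i=G_i(I)1\{T(Z_i)\le k\}$. The centered average of the discarded parts has $L^1$ norm at most $2E[G_1(I);T(Z_1)>k]$. Each variable $E[D_i\mid Z_{i-k}]-ED_i$ has $L^1$ norm at most $\int G(z;I)\,\pi_k(dz)$. Finally, by the Markov property, the variables $D_i-E[D_i\mid Z_{i-k}]$ are uncorrelated at lags $k$ and greater. Their variances are at most $kF(I)$. These three bounds prove (22).

By Lebesgue's differentiation theorem and Fatou's lemma, almost every $\xi\in(-m,m)$ has the following properties. All the derivatives $\rho_k'(\xi)$ exist, and
$$\liminf_k\rho_k'(\xi)=0,\qquad |dF-F'(\xi)\,dx|\big(W(t)\big)=o(t)\quad\text{as }t\downarrow0.$$
At such a point, (18) gives (5) for every bandwidth. If $nh\to\infty$, then (18), (19) and (22) give, for each $k$,
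$$\limsup_n\frac1{wh}\int E|\tilde F_n(I_x)-F(I_x)|\,dx\le2c(M+c)\rho_k'(\xi).$$
Thus (20) holds, and so does (4). Theorems 3.1 and 3.2 give A2 and admissibility.

Let $N$ be the union over $m$ of the exceptional sets. Let $\mathcal N$ be the image under $F$ of the points of $N$ at which $F$ has a finite derivative. A function maps any null set of such points to a null set. Since $p=F(\xi_p)$ under our hypotheses, $\mathcal N$ has the required property.

It remains to treat (10). Write $b_n=\lfloor n/\ell_n\rfloor$. At each point, the empirical CDF of the $Y_j(\xi)$ has mean converging to the $N(0,\psi^2)$ CDF, by A3. Its variance is $O(1/b_n+\beta_{\ell_n})$. By monotonicity and A2,
$$\frac1{b_n}\sum_j|Y_j(\tilde\xi_n)-Y_j(\xi)|\le\frac n{b_n\sqrt{\ell_n}}\,|\tilde F_n(\tilde\xi_n)-\tilde F_n(\xi)|=O_P\big(\sqrt{\ell_n/n}\big).$$
The empirical law of the $Y_j(\tilde\xi_n)$ therefore has the same limit in probability. Hence $\tilde\psi_n\xrightarrow{P}\psi$. □

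### B.6. Proof of Theorem 7.1

(i) Condition (5) holds by continuity of the density. For large $n$, all the intervals $I_x$ lie in $W(\delta)$. By (18), the integral in (8) is at most
$$ch\,E[\Delta(\delta);\Delta(\delta)>\varepsilon nh]=h\cdot o\big((nh)^{1-r}\big).$$
If $1/h=O(n^{\theta_r})$, this is $o(hn^{-1/2})$, which proves (8). The choice $h=n^{-1/2}$ is allowed, and it gives (7) by Section B.3. Now apply Theorem 4.1.

(ii) Put $\lambda=1-\theta_r\in(0,1/2]$. Pass to a subsequence on which $n^{\theta_r}h_n\to0$, and define
$$\eta_n=\max\{(n^{\theta_r}h_n)^{1/2},\,n^{-\lambda/2}\},\qquad v_n=\eta_nn^\lambda,\qquad t_n=(n\eta_n)^{-1/2}.$$
Then $\eta_n\to0$, and
$$1+nh_n=o(v_n),\qquad v_n=o(\sqrt n),\qquad t_n\to0,\qquad \sqrt n\,t_n\to\infty,\qquad t_nv_n^{r-1}=\eta_n^{r-3/2}\to0.$$
Choose a further subsequence $n_k$ such that $t_{n_k}$ decreases, $t_{n_1}<\min(p,1-p)$, and
$$\sum_kt_{n_k}v_{n_k}^{r-1}<\infty,\qquad n_kt_{n_{k+1}}\to0.$$

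Here $\xi=p$. Take the sampling density to be $1/v_{n_k}\le1$ on $t_{n_{k+1}}<|x-p|\le t_{n_k}$, and a normalizing constant on the rest of $(0,1)$. Its reciprocal is $L$, and
$$E_*L^r=\int_0^1L(x)^{r-1}\,dx\le1+2\sum_kt_{n_k}v_{n_k}^{r-1}<\infty.$$
Use $G(x)=L1\{X\le x\}$. By part (i) and (2), $\tilde\xi_n-p=O_P(n^{-1/2})$.

Let $n=n_k$. With probability tending to one, no observation is within $t_{n_{k+1}}$ of $p$, and $|\tilde\xi_n-p|<t_n$. Both $\tilde F_n(\tilde\xi_n-)$ and $\tilde F_n(\tilde\xi_n)$ then belong to the lattice
$$\mathcal L_n=\tilde F_n(p)+(v_n/n)\mathbb Z.$$

By the Kolmogorov–Rogozin inequality [Petrov 1995, Chapter 2], a sum of $n$ independent copies of a fixed nondegenerate variable lies in any interval of length $s$ with probability at most $C(1+s)/\sqrt n$. Apply this to $n\tilde F_n(p)$. For each $K$ and large $n$,
$$P_*\{\operatorname{dist}(p,\mathcal L_n)\le h_n\}\le P_*\{|\tilde F_n(p)-p|>K/\sqrt n\}+C(1+2nh_n)\left(\frac{2K}{v_n}+\frac3{\sqrt n}\right).$$
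Letting $k\to\infty$ and then $K\to\infty$ shows that the left side tends to zero. Hence, with probability tending to one,
$$\tilde F_n(\tilde\xi_n-)<p-h_n<p+h_n<\tilde F_n(\tilde\xi_n).$$
The central difference then vanishes, and (3) reduces to the point $\tilde\xi_n$. This point is an observation from a continuous distribution, so it almost surely differs from $\xi$. □
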